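\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Distinguishing Arbitrary Bulk States in Random Tensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a boundary region of a random tensor network distinguishes two arbitrary bulk states, on any graph and without assuming that an entanglement wedge exists. The formulas concern ensemble averages, with boundary states normalized on average. Their errors grow with the number $n$ of tensors but are independent of all dimensions. If each tensor is depolarized with a small probability $\epsilon$, the boundary modular Hamiltonian equals $-\log\sum_\Gamma e^{-\Ar(\Gamma)}\sigma_\Gamma$, summed over all bulk regions, up to $O(n\log(1/\epsilon))$ in operator norm. This extends the JLMS formula to every state. For Gaussian tensors with the same regulator, a second sum over regions gives the relative entropy up to a constant factor, however small it is. For Gaussian tensors with no regulator, we obtain bulk variational formulas for the trace distance, the Petz quasi-entropies of order in $(0,1)$, and the relative entropy of states with bounded ratio. These are exact up to a small additive error and a bounded shift of the areas, and we characterize the reconstructible bulk operators to the same accuracy. Finally, we exhibit tensor-power states whose unregulated relative entropy lies, at leading order, below the prediction of every single surface.
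\end{abstract}

\section{Introduction and summary of results}

Holography turns a question of statistics into one of geometry. An observer who holds a boundary region $A$ wants to know which of two states was prepared. The formula of Jafferis, Lewkowycz, Maldacena and Suh (JLMS) says that she does as well as a bulk observer who holds the entanglement wedge of $A$ \cite{JLMS}. In operator form, the boundary modular Hamiltonian is the area of one surface plus the bulk modular Hamiltonian of the region that it bounds. Bulk reconstruction, and with it our picture of how information leaves a black hole, rests on this relation.

The relation fails in situations that matter for black holes. Kudler-Flam, Narovlansky and Ryu showed that microstates outside the wedge remain distinguishable by a nonperturbatively small amount, and they proposed random tensor network codes as a setting for the study of such corrections \cite{KNR}. Kudler-Flam and Rath then found examples in which the corrections are of order $G_N^{-1/2}$, of order $G_N^{-1}$, or infinite \cite{KR}. For incompressible states there need not be a wedge at all \cite{AP}. Controlled treatments assume enough structure to retain one. They require a small bulk entropy \cite{HNQ}, or at most two competing cuts \cite{CLPWW}, or a code assembled from small codes together with stability conditions on the state \cite{DMR}.

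Here we give formulas that hold for every pair of bulk states in a network of $n$ random tensors. Let $\Ar(\Gamma)$ be the area, in units of $4G_N$, of the surface that bounds a bulk region $\Gamma$, and let $\sigma_\Gamma$ be the bulk state on that region. The central object is
\begin{equation}\label{K}
K_\sigma:=-\log\sum_{\Gamma}e^{-\Ar(\Gamma)}\sigma_\Gamma .
\end{equation}
Any one term gives the JLMS expression for one surface. No surface is selected, and the terms need not commute.

In Section \ref{s:setup}, we review the networks and the distinguishability measures. We also introduce a regulator that depolarizes each tensor with probability $\epsilon$. The relative entropy needs some such regulator, since the example of Ref.~\cite{KNR} jumps from a finite value to infinity when one dimension grows by one.

In Section \ref{s:main}, we prove three theorems about ensemble averages. Theorem \ref{t:JLMS} identifies the regulated boundary modular Hamiltonian with $K_\sigma$, and the regulated relative entropy with $\Tr\rho(K_\sigma-K_\rho)$, up to $O(n\log(1/\epsilon))$. It needs only a variance bound on the tensors, so it includes Haar random circuits. For a fixed graph with areas of order $1/G_N$, it captures all large corrections to JLMS in the regulated network, and its leading order is the same for every $\epsilon=e^{-o(1/G_N)}$.

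The other two theorems assume Gaussian tensors and resolve what an additive error hides. Theorem \ref{t:Petz} expresses the relative entropy and the Petz quasi-entropies through the bulk variational problem, with an area penalty on the test operator. With the regulator, this determines even exponentially small values up to a constant factor. Without it, the formula holds up to a small additive error and a bounded shift of the areas, provided, in the case of the relative entropy, that $\rho\le\lambda\sigma$ with $\lambda$ bounded. Theorem \ref{t:trace} uses no regulator. Up to a shift of the same kind, it gives a necessary and sufficient condition for a bulk observable to be reconstructible on $A$, and hence a formula for the trace distance.

In Section \ref{s:BH}, we apply these results to an evaporating black hole and to random circuits. We then show that the sum in \eqref{K} cannot be replaced by a minimum, even for tensor-power states with the same entanglement wedge. In our example the unregulated relative entropy is smaller at leading order than the modular extremal surface formula \cite{DL} predicts for any choice of surface.

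Two technical steps are deferred to the appendices.

\section{Networks and distinguishability measures}\label{s:setup}

\subsection{Review of random tensor networks}

\paragraph{Geometry and states}
We follow Refs.~\cite{HNQ,CLPWW}. Let $V$ be a set of $n\ge1$ vertices. An edge $e$ of dimension $d_e$ joins two vertices, or joins a vertex to one of the boundary regions $A$ and $B$. Each vertex also has a bulk leg. The observer holds $A$ and a reference system $R$, which may be trivial. All dimensions are finite and otherwise arbitrary.

A \emph{bulk state} is any density matrix on the bulk legs and $R$, chosen independently of the tensors. For $\Gamma\subseteq V$, we write $\sigma_\Gamma$ for its marginal on $R$ and the bulk legs in $\Gamma$, so that $\sigma_\emptyset$ is the state of $R$. Operators are extended by the identity where necessary. The area is
\begin{equation}
\Ar(\Gamma):=\sum_{e\text{ with exactly one end in }\Gamma\cup A}\log d_e .
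\end{equation}

\paragraph{Ensembles}
Let $\cH_v$ be the product of the bulk leg and the half-edges at $v$. The tensors are independent random vectors $g_v\in\cH_v$ such that, for some $\kappa\ge1$ and every operator $M$,
\begin{equation}\label{ens}
\E\,\ket{g_v}\bra{g_v}=1,\qquad \E\,\big|\bra{g_v}M\ket{g_v}-\Tr M\big|^2\le\kappa\Tr M^\dagger M .
\end{equation}
Independent standard complex Gaussian entries give $\kappa=1$, as do rescaled Haar random vectors. If $g_v$ lists the entries of a Haar unitary on $\mathbb C^d$, $d\ge2$, multiplied by $\sqrt d$, then Schur orthogonality in the adjoint representation gives $\kappa=d^2/(d^2-1)\le4/3$. A Haar isometry is a submatrix and obeys the same bound.

Let $\Phi$ be the product of normalized Bell states on the edges, $g_\Gamma=\bigotimes_{v\in\Gamma}g_v$, and $g=g_V$. The encoding map and the observer's state are
\begin{equation}
W_g\psi:=\bra{g}(\psi\otimes\Phi),\qquad \sigma_A:=\Tr_B W_g\sigma W_g^\dagger .
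\end{equation}
A \emph{boundary operator} $O$ acts on $A$ and $R$ and may depend on $g$. By \eqref{ens}, the map $W:\psi\mapsto(g\mapsto W_g\psi)$ is an isometry into square-integrable functions of $g$. In this notation
\begin{equation}
W^\dagger OW=\E\,W_g^\dagger O(g)W_g,\qquad
\|OW-Wo\|^2=\max_{\|\psi\|=1}\E\,\|O(g)W_g\psi-W_go\psi\|^2 .
\end{equation}

The edges can always be absorbed into the bulk legs and $R$. In the same way, links with nonflat spectra and fluctuating areas are included among our bulk states. In a network without edges, $\Ar=0$ and $\sigma_A=\bra g\sigma\ket g$. We state everything with areas, prove our two lemmas without edges, and restore the edges in Appendix \ref{a:edges}.

\paragraph{The regulator}
Let $\E_v$ average over the tensor at $v$, and let $\E_\Gamma=\prod_{v\in\Gamma}\E_v$. For $0\le\epsilon\le1/2$, set
\begin{equation}\label{reg}
\sigma_A^\epsilon:=\prod_{v\in V}\big[(1-\epsilon)+\epsilon\,\E_v\big]\sigma_A=\sum_{\Gamma\subseteq V}p_\Gamma\,\E_{V\setminus\Gamma}\,\sigma_A,
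\qquad p_\Gamma:=(1-\epsilon)^{|\Gamma|}\epsilon^{\,n-|\Gamma|}.
\end{equation}
For a Haar random circuit this is depolarizing noise after each gate. It moves the state by at most $n\epsilon$ in mean trace distance.

\subsection{Review of the measures}

\paragraph{Relative entropy}
For positive operators, let $D(X\|Y):=\Tr[X\log X-X\log Y-X+Y]\ge0$. Our boundary states have unit trace on average. If hats denote normalization, then
\begin{equation}\label{norm}
D(X\|Y)=\Tr X\cdot D(\hat X\|\hat Y)+D(\Tr X\|\Tr Y).
\end{equation}
The last term vanishes for circuits of isometries. In general it is the relative entropy for an observer whose systems have all been moved to $B$, so our theorems estimate it as well. We keep it throughout. It can matter when the total is exponentially small.

\paragraph{Petz R\'enyi relative entropies}
We use a variational form due to Kosaki and to Lesniewski and Ruskai \cite{Kos,LR}. For $0<u<1$, define
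\begin{equation}\label{chi}
\chi_u(\delta\,|\,X,Y):=\sup_O\big\{2\operatorname{Re}\Tr\delta O-u\Tr XOO^\dagger-(1-u)\Tr YO^\dagger O\big\}
=\sum_{i,j}\frac{|\bra{y_j}\delta\ket{x_i}|^2}{ux_i+(1-u)y_j},
\end{equation}
where $x_i$ and $y_j$ are the eigenvalues of $X$ and $Y$, and $0/0=0$. When $\delta=X-Y$, an optimizer is
\[
\bra{x_i}O\ket{y_j}=\frac{(x_i-y_j)\langle x_i|y_j\rangle}{ux_i+(1-u)y_j}.
\]
It is a measurable function of $X$ and $Y$, and it is bounded at fixed $u$ and fixed dimension. For a positive measure $\mu$, let
\begin{equation}
D_\mu(X\|Y):=\int_0^1\chi_u(X-Y\,|\,X,Y)\,d\mu(u).
\end{equation}
We need two choices. Doing the scalar integrals gives
\begin{equation}\label{mu}
\begin{aligned}
d\mu&=(1-u)\,du: & D_\mu&=D(X\|Y),\\
d\mu&=\tfrac{\sin\pi\alpha}{\pi}\,u^{1-\alpha}(1-u)^\alpha du: & D_\mu&=\Tr\big[\alpha X+(1-\alpha)Y-X^\alpha Y^{1-\alpha}\big].
\end{aligned}
\end{equation}
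In the second line $0<\alpha<1$. For states, that line is one minus the Petz quasi-entropy $\Tr\rho^\alpha\sigma^{1-\alpha}$. The quasi-entropies fix the quantum Chernoff distance, and so the number of copies needed to tell two states apart, as reviewed in Ref.~\cite{KNR}.

\paragraph{Operator inequalities}
The functions $f(x)=\log x$ and $f(x)=x^r$, $0\le r\le1$, are operator monotone. They obey Jensen's inequality $W^\dagger f(H)W\le f(W^\dagger HW)$ for an isometry $W$ and $H>0$ \cite{Choi}. By their resolvent integral representations, this remains true for unbounded $H$ when $W^\dagger HW$ is finite.

\section{Distinguishing arbitrary states}\label{s:main}

\subsection{Modular Hamiltonian and relative entropy}

A replica calculation would require every moment of $\sigma_A$. We instead bound just two powers, $+1$ and $-1$, which trap the logarithm between them. Write $\Sigma:=e^{-K_\sigma}$. We may assume that $\sigma_\emptyset$ is invertible, by shrinking $R$ to its support. If $\rho_\emptyset$ is not supported there, the relative entropy is already infinite on $R$.

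\begin{lemma}\label{l:pm}
Assume \eqref{ens} and $\sigma_\emptyset>0$. For $0\le\epsilon\le1/2$,
\begin{equation}\label{plus}
W^\dagger\sigma_A^\epsilon W\le\kappa^n\,\Sigma .
\end{equation}
For any weights $a_\Gamma\ge0$ with $a_\emptyset>0$,
\begin{equation}\label{minus}
W^\dagger\Big(\sum_\Gamma a_\Gamma\,\E_{V\setminus\Gamma}\,\sigma_A\Big)^{-1}W\le\Big(\sum_\Gamma a_\Gamma e^{-\Ar(\Gamma)}\sigma_\Gamma\Big)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}[Proof without edges]
Fix $v$, and take $X=\ket x\bra x$ and a vector $y$. Let $M$ be the partial trace of $\ket x\bra y$ over everything except $\cH_v$. Then $\Tr M=\langle y|x\rangle$ and $\Tr M^\dagger M=\bra y\Tr_vX\ket y$. By \eqref{ens},
\[
\bra y\,\E_v\big[\ket{g_v}\bra{g_v}\otimes\bra{g_v}X\ket{g_v}\big]\ket y=\E\,|\bra{g_v}M\ket{g_v}|^2\le\bra y\big(X+\kappa\Tr_vX\big)\ket y .
\]
By linearity, every $X\ge0$ therefore satisfies
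\[
(1-\epsilon)\,\E_v\big[\ket{g_v}\bra{g_v}\otimes\bra{g_v}X\ket{g_v}\big]+\epsilon\Tr_vX\le\kappa\,(X+\Tr_vX).
\]
Both sides are positive maps of $X$. Applying them to $\sigma$ at each vertex in turn gives \eqref{plus}.

For \eqref{minus}, put $\Lambda_\Gamma=a_\Gamma\sigma_\Gamma$ and $\Lambda=\sum_\Gamma\Lambda_\Gamma$. The operator to be inverted is $H=\sum_\Gamma L_\Gamma L_\Gamma^\dagger$, where $L_\Gamma=\bra{g_\Gamma}\Lambda_\Gamma^{1/2}$. Given $\psi$, set $\xi=\Lambda^{-1}\psi$. Then
\[
W_g\psi=\sum_\Gamma\bra g\Lambda_\Gamma\xi=\sum_\Gamma L_\Gamma h_\Gamma,\qquad h_\Gamma:=\bra{g_{V\setminus\Gamma}}\Lambda_\Gamma^{1/2}\xi .
\]
The row of operators $H^{-1/2}L_\Gamma$ has norm one. Hence $\|H^{-1/2}W_g\psi\|^2\le\sum_\Gamma\|h_\Gamma\|^2$ for every $g$. The average of the right side is $\sum_\Gamma\bra\xi\Lambda_\Gamma\ket\xi=\bra\psi\Lambda^{-1}\ket\psi$.
\end{proof}

The first inequality is the two-replica calculation of Ref.~\cite{HNQ} with its indices left open. Combining such a calculation with Jensen's inequality is a known route to one-sided bounds \cite{BDW}. See also Ref.~\cite{BCY} for relative-entropy bounds on decoupling. The second inequality provides the other side.

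\begin{theorem}\label{t:JLMS}
Assume \eqref{ens}. Let $0<\epsilon\le1/2$ and $L=n\log(\kappa/\epsilon)$. For every bulk state $\sigma$ with $\sigma_\emptyset>0$, the regulated modular Hamiltonian $K_A=-\log\sigma_A^\epsilon$ satisfies
\begin{gather}
-n\log\kappa\;\le\;W^\dagger K_AW-K_\sigma\;\le\;n\log(1/\epsilon),\label{proj}\\
\|K_AW-WK_\sigma\|\le e\,(L+2).\label{unproj}
\end{gather}
For every bulk state $\rho$,
\begin{equation}\label{rel}
\big|\,\E D(\rho_A\|\sigma_A^\epsilon)-\Tr\rho\,(K_\sigma-K_\rho)\,\big|\le L .
\end{equation}
Without the regulator, the error $r(\rho):=\E D(\rho_A\|\sigma_A)-\Tr\rho(K_\sigma-K_\rho)$ is at least $-n\log2\kappa$. Moreover, $\sum_iq_i|r(\rho_i)|\le2n\log2\kappa$ for every convex decomposition $\sigma=\sum_iq_i\rho_i$.
\end{theorem}

\begin{proof}
Let $H=\sigma_A^\epsilon$. Since $p_\Gamma\ge\epsilon^n$, Lemma \ref{l:pm} gives
\[
W^\dagger HW\le\kappa^n\Sigma,\qquad W^\dagger H^{-1}W\le\epsilon^{-n}\Sigma^{-1}.
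\]
Jensen's inequality and monotonicity of the logarithm, applied to each of these, give \eqref{proj}. The lower bound in \eqref{proj} also holds at $\epsilon=0$, as one sees by using $H+s$ and letting $s\downarrow0$.

Applying the same two properties to $x^{2|t|}$ gives $W^\dagger H^{2t}W\le e^{2|t|L}\Sigma^{2t}$ for $|t|\le1/2$. Thus $H^zW\Sigma^{-z}$ is holomorphic for $|\operatorname{Re}z|<1/2$ and has norm at most $e^{L|\operatorname{Re}z|}$. Its derivative at zero is $WK_\sigma-K_AW$. Cauchy's estimate on the circle of radius $1/(L+2)$ gives \eqref{unproj}.

For the relative entropy we also need
\[
s(\rho):=-\E\Tr\rho_A\log\rho_A-\Tr\rho K_\rho+n\log\kappa,
\]
computed with $R$ restricted to the support of $\rho_\emptyset$. The lower bound in \eqref{proj} at $\epsilon=0$ gives $s(\rho)\ge0$. Positivity of $D(\rho_A\|\rho_A^\epsilon)$ at $\epsilon=1/2$, followed by the upper bound in \eqref{proj}, gives $s(\rho)\le n\log2\kappa$. Combining this with the expectation of \eqref{proj} in $\rho$ proves \eqref{rel}.

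Finally, let $\Delta=W^\dagger(-\log\sigma_A)W-K_\sigma+n\log\kappa$. This is a nonnegative quadratic form, possibly infinite, and $r(\rho)=\Tr\rho\Delta-s(\rho)$. Both remaining claims follow, because $\Tr\sigma\Delta=s(\sigma)\le n\log2\kappa$.
\end{proof}

As a check, take one Gaussian tensor with edges of dimensions $d_A$ and $d_B$, and two orthogonal pure bulk states. Their images are the independent Wishart matrices of Ref.~\cite{KNR}, and
\begin{equation}
\Tr\rho(K_\sigma-K_\rho)=\log(1+d_A/d_B).
\end{equation}
This reproduces the value $d_A/d_B$ found there for $d_A\ll d_B$. For $d_A\gg d_B$, the state $\sigma_A^\epsilon$ equals $\epsilon/d_A$ outside a subspace of dimension $d_B$. The upper bound in \eqref{proj} is then asymptotically attained, and $n$ disjoint copies show that it is optimal for every $n$.

\subsection{Petz R\'enyi relative entropy and nonperturbative corrections}

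From now on in this section the tensors are Gaussian. To resolve values of order one or smaller, we translate the test operator in \eqref{chi} into the bulk. A \emph{family} $o=(o_\Gamma)_{\Gamma\subseteq V}$ assigns to each region an operator on its bulk legs and $R$. Write $|X|^2=X^\dagger X$ and define
\begin{equation}\label{P}
o^U:=\sum_{\Gamma\subseteq U}o_\Gamma,\qquad
P(o):=\sum_{U\subsetneq\Gamma\subseteq V}e^{\Ar(\Gamma)-\Ar(U)}\,\Tr_{\Gamma\setminus U}|o_\Gamma|^2 .
\end{equation}
The family represents the bulk operator $o^V$. The positive operator $P(o)$ is its cost, which is large when $o_\Gamma$ reaches behind a surface of smaller area.

The translation splits each $\ket{g_v}\bra{g_v}$ into its mean and its fluctuation. This decomposition was used for multiparty decoupling in Refs.~\cite{CW,CGB} and for reflected entropy in Ref.~\cite{AFLR}. The return map is a centered version of the simplified Petz map of Refs.~\cite{PSSY,JR}.

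\begin{lemma}\label{l:dict}
There is a linear map $O\mapsto o$ from boundary operators of polynomial growth in $g$ to families, with a linear right inverse $o\mapsto\tilde o$. Both commute with the adjoint. For every bulk state $\sigma$ and $0\le\epsilon\le1/2$,
\begin{align}
\E\Tr\sigma_A^\epsilon O&=\sum_Up_U\Tr\sigma\,o^U,\label{lin}\\
\E\Tr\sigma_A^\epsilon|O|^2&\ge\sum_Up_U\Tr\sigma|o^U|^2+(\epsilon/3)^n\Tr\sigma P(o),\label{low}\\
\E\Tr\sigma_A^\epsilon|\tilde o|^2&\le\sum_Up_U\Tr\sigma|o^U|^2+2^n\Tr\sigma P(o).\label{up}
\end{align}
\end{lemma}

\begin{proof}[Proof without edges]
Let $C_\Gamma=\bigotimes_{v\in\Gamma}(\ket{g_v}\bra{g_v}-1)$, and define
\[
o_\Gamma=\E\,[C_\Gamma\otimes O(g)],\qquad \tilde o(g)=\sum_\Gamma\Tr_\Gamma[C_\Gamma\,o_\Gamma].
\]
At each vertex the functions $1$ and $\bar g_ag_b-\delta_{ab}$ are orthonormal, so the family of $\tilde o$ is $o$. Equation \eqref{lin} follows from $\ket{g_U}\bra{g_U}=\sum_{\Gamma\subseteq U}C_\Gamma$.

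\emph{One vertex.} For a function $F(g)$ with values in $\cH_v$, let
\[
f_c=\E F_c,\qquad t_{abc}=\E\,(g_a\bar g_b-\delta_{ab})F_c,\qquad m_a=f_a+\sum_bt_{abb}.
\]
We compare the two quadratic forms
\[
q(F)=(1-\epsilon)\,\E|\langle g|F\rangle|^2+\epsilon\,\E\|F\|^2,\qquad
q_\theta(F)=(1-\epsilon)\|m\|^2+\epsilon\|f\|^2+\theta\|t\|^2 .
\]
Since $m_a=\E\,g_a\langle g|F\rangle$, Bessel's inequality gives $\E|\langle g|F\rangle|^2\ge\|m\|^2$. It also gives $\E\|F\|^2\ge\|f\|^2+\|t\|^2$. Thus $q\ge q_\epsilon$.

Now suppose that $F$ has the special form $F_c=f_c+\sum_{a,b}t_{abc}(\bar g_ag_b-\delta_{ab})$. The second Bessel inequality becomes an equality, and Wick ordering gives
\[
\langle g|F\rangle=\sum_a\bar g_am_a+\sum_{a,b,c}t_{abc}\,{:}\bar g_a\bar g_cg_b{:}\;.
\]
The two sums are orthogonal. The second has squared norm $\sum t_{abc}(\bar t_{abc}+\bar t_{cba})\le2\|t\|^2$. Thus $q\le q_2$ for functions of this form.

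\emph{All vertices.} Both inequalities hold componentwise when $F$ takes values in $\cH_v\otimes\mathcal K$ for any Hilbert space $\mathcal K$. The forms are sums of squared norms of linear maps that involve only $g_v$ and $\cH_v$. We may therefore apply the inequalities at each vertex in turn.

By linearity, take $\sigma=\ket\psi\bra\psi$, and let $F=(1\otimes O(g))\psi$. The tensor product of the forms $q$, evaluated on $F$, is $\E\Tr\sigma_A^\epsilon|O|^2$. If $O=\tilde o$, then $F$ has the special form at every vertex. In the tensor product of the forms $q_\theta$, let $U$ be the set of vertices at which we take the term in $m$, and $T$ the set at which we take the term in $t$. The result is
\begin{equation}\label{tens}
\sum_{T\subseteq V}\theta^{|T|}\sum_{U\subseteq V\setminus T}(1-\epsilon)^{|U|}\epsilon^{\,n-|T|-|U|}\,\Big\|\sum_{S\subseteq U}o_{S\cup T}\Big\|_T^2,
\qquad\|X\|_T^2:=\Tr\big[\sigma\Tr_T|X|^2\big].
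\end{equation}

The sum over $U$ is a quadratic form in the $o_{S\cup T}$, with matrix $(1-\epsilon)^{|S\cup S'|}$. This matrix is a tensor power of
\[
\begin{pmatrix}1&1-\epsilon\\1-\epsilon&1-\epsilon\end{pmatrix},
\]
which has trace $2-\epsilon$ and determinant $\epsilon(1-\epsilon)$, and hence eigenvalues in $[\epsilon/3,2]$. The sum over $U$ therefore lies between
\begin{equation}\label{gram}
(\epsilon/3)^{n-|T|}\sum_{\Gamma\supseteq T}\|o_\Gamma\|_T^2\qquad\text{and}\qquad2^{\,n-|T|}\sum_{\Gamma\supseteq T}\|o_\Gamma\|_T^2 .
\end{equation}
Keep the term $T=\emptyset$ of \eqref{tens} as it is, and use \eqref{gram} for the others. Since $\sum_{T\ne\emptyset}\sum_{\Gamma\supseteq T}\|o_\Gamma\|_T^2=\Tr\sigma P(o)$, the choice $\theta=\epsilon$ gives \eqref{low} and the choice $\theta=2$ gives \eqref{up}.
\end{proof}

The bounds \eqref{low} and \eqref{up} differ only in the coefficient of $P$. This leads us to add $P$ as a penalty to the bulk variational problem. Let $J_u(O)$ be the expression in braces in \eqref{chi}, for the bulk data $(\rho-\sigma\,|\,\rho,\sigma)$, and define
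\begin{equation}\label{bulk}
\mathcal D_\mu^{\epsilon,\theta}:=\int d\mu(u)\,\sup_o\Big\{\sum_Up_UJ_u(o^U)-\theta\,\big[u\Tr\rho P(o^\dagger)+(1-u)\Tr\sigma P(o)\big]\Big\}.
\end{equation}
At $\epsilon=0$ the first sum is simply $J_u(o^V)$. We also define an explicit sum over regions,
\begin{equation}\label{S}
\mathcal S_\mu:=\sum_{\Gamma\subseteq V}e^{-\Ar(\Gamma)}\int d\mu(u)\;\chi_u\big(\rho_\Gamma-\sigma_\Gamma\,\big|\,\Sigma^\rho_\Gamma,\Sigma^\sigma_\Gamma\big),
\qquad\Sigma_\Gamma^\sigma:=\sum_{U\subseteq\Gamma}e^{-\Ar(U)}\sigma_U ,
\end{equation}
in which the term $\Gamma$ is evaluated on $R$ and the bulk legs in $\Gamma$. Neither expression involves the random tensors.

\begin{theorem}\label{t:Petz}
Let the tensors be Gaussian, let $\rho$ and $\sigma$ be any bulk states, let $\mu$ be one of the measures in \eqref{mu}, and let $0<\epsilon\le1/2$. With the regulator,
\begin{gather}
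\mathcal D_\mu^{\epsilon,\,2^n}\le\E D_\mu(\rho_A^\epsilon\|\sigma_A^\epsilon)\le\mathcal D_\mu^{\epsilon,\,(\epsilon/3)^n},\label{sharp}\\
8^{-n}\,\mathcal S_\mu\le\E D_\mu(\rho_A^\epsilon\|\sigma_A^\epsilon)\le(3/\epsilon)^n\,\mathcal S_\mu .\label{mult}
\end{gather}
Both lower bounds also hold at $\epsilon=0$. Without the regulator, for any $\epsilon$ with $0<x:=n\epsilon\le1/2$,
\begin{equation}\label{unreg}
\mathcal D_\mu^{0,\,2^n}\le\E D_\mu(\rho_A\|\sigma_A)\le\mathcal D_\mu^{0,\,(\epsilon/3)^n}+\eta .
\end{equation}
For the Petz quantity of order $\alpha$, $\eta=x+x^\alpha+x^{1-\alpha}$. For the relative entropy, the upper bound in \eqref{unreg} assumes $\rho\le\lambda\sigma$, and $\eta=h(x)+3\lambda x$, where $h$ is the binary entropy.
\end{theorem}

\begin{proof}
Fix $u$. Take the boundary optimizer in \eqref{chi} for each $g$, and apply \eqref{lin} and \eqref{low} to it and to its adjoint. This bounds $\E\chi_u$ from above by the supremum in \eqref{bulk} with $\theta=(\epsilon/3)^n$. Conversely, use $\tilde o$ as a trial operator for an arbitrary family $o$, and apply \eqref{lin} and \eqref{up}. This gives the lower bound with $\theta=2^n$. Integration over $u$ proves \eqref{sharp}.

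For \eqref{mult}, the case $T=\emptyset$ of \eqref{gram} compares $\sum_Up_U\Tr\sigma|o^U|^2$ with $\sum_\Gamma\Tr\sigma|o_\Gamma|^2$, with constants $(\epsilon/3)^n$ and $2^n$. In addition,
\begin{align*}
\sum_\Gamma\Tr\sigma|o_\Gamma|^2+\Tr\sigma P(o)&=\sum_\Gamma e^{\Ar(\Gamma)}\Tr_{\Gamma R}\big[\Sigma_\Gamma^\sigma|o_\Gamma|^2\big],\\
\sum_Up_U\Tr(\rho-\sigma)o^U&=\sum_\Gamma(1-\epsilon)^{|\Gamma|}\Tr_{\Gamma R}\big[(\rho_\Gamma-\sigma_\Gamma)o_\Gamma\big].
\end{align*}
The quadratic terms in $\rho$ are treated in the same way. After this comparison each $o_\Gamma$ can be optimized separately. The upper bound in \eqref{sharp} is at most $(3/\epsilon)^n\mathcal S_\mu$, and the lower bound is at least $(1-\epsilon)^{2n}2^{-n}\mathcal S_\mu\ge8^{-n}\mathcal S_\mu$.

The upper bound in \eqref{unreg} follows from \eqref{sharp} and the continuity estimates of Appendix \ref{a:reg}.
\end{proof}

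The terms of \eqref{S} have a simple meaning. The signal $\rho_\Gamma-\sigma_\Gamma$ is seen against a background made of all subregions of $\Gamma$. When $\Gamma$ dominates its own background, the areas cancel and the term is the bulk divergence $D_\mu(\rho_\Gamma\|\sigma_\Gamma)$. When a subregion $U$ dominates, the term carries the factor $e^{\Ar(U)-\Ar(\Gamma)}$ familiar from replica wormholes.

Equations \eqref{sharp} and \eqref{unreg} contain no multiplicative loss, and the uncertainty in $\theta$ amounts to a bounded shift of the areas. To see this, attach to every vertex an extra edge to $B$ of dimension $d$. This multiplies each term of $P$ by at least $d$. For $d\ge(6/\epsilon)^n$, the upper bulk expression of the new network is therefore at most the lower bulk expression of the old one. If we repeat the step, the gaps between the two expressions sum to at most $D_\mu(\rho\|\sigma)$. For the Petz quantities this is at most one, so the gap exceeds $\delta$ at no more than $1/\delta$ steps, whatever the states and dimensions.

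We can also recover JLMS with its correct coefficient. Fix the bulk states, with $D_\mu(\rho\|\sigma)$ finite, and suppose that $\Ar(\Gamma)-\Ar(\Gamma_0)\to\infty$ for all $\Gamma\ne\Gamma_0$. The cost of $o_{\Gamma_0}$ then tends to zero. For $\Gamma\not\subseteq\Gamma_0$, submodularity of the area gives
\[
\Ar(\Gamma)-\Ar(\Gamma\cap\Gamma_0)\ge\Ar(\Gamma\cup\Gamma_0)-\Ar(\Gamma_0)\to\infty,
\]
so these components drop out. Hence $\mathcal D_\mu^{0,\theta}\to D_\mu(\rho_{\Gamma_0}\|\sigma_{\Gamma_0})$ for every fixed $\theta>0$.

\subsection{Trace distance and bulk reconstruction}

The cost $P$ does not refer to a state, so it can also decide which operators are accessible from $A$. Let $\mathcal G_b$ be the set of bulk operators $o^V$ that come from Hermitian families with
\begin{equation}
\|o^V\|\le1,\qquad\|P(o)\|\le b .
\end{equation}
This convex set takes the place of the unit ball of observables in the entanglement wedge.

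\begin{theorem}\label{t:trace}
Let the tensors be Gaussian, with no regulator. Let $b>0$ and $\delta=(2^nb)^{1/4}$.
\begin{enumerate}
\item Every Hermitian boundary operator with $\|O\|\le1$ has $W^\dagger OW\in\mathcal G_{6^n}$.
\item For every $Y\in\mathcal G_b$ there is a Hermitian boundary operator with $\|O\|\le1$ and $\|OW-WY\|\le2\delta$.
\end{enumerate}
Consequently, for every Hermitian bulk operator $X$, and in particular for $X=\rho-\sigma$,
\begin{equation}\label{td}
\sup_{Y\in\mathcal G_b}\Tr XY-2\delta\|X\|_1\;\le\;\E\|X_A\|_1\;\le\;\sup_{Y\in\mathcal G_{6^n}}\Tr XY .
\end{equation}
\end{theorem}

\begin{proof}
Equation \eqref{lin} at $\epsilon=0$ says that $W^\dagger OW=o^V$, which has norm at most one. Equation \eqref{low} at $\epsilon=1/2$ gives $6^{-n}\Tr\sigma P(o)\le1$ for every $\sigma$. This proves the first claim.

For the second, let $Y=o^V$. Equations \eqref{lin} and \eqref{up} at $\epsilon=0$ give
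\[
|\tilde oW-WY|^2=W^\dagger\tilde o^2W-Y^2\le2^nP(o),
\]
so $\|\tilde oW-WY\|\le\delta^2$. It remains to truncate $\tilde o$. Let $Q$ be its spectral projector on $|\tilde o|>1+\delta$. Then
\[
\|Q\tilde oW\|\le\|QW\|+\delta^2\le\frac{\|Q\tilde oW\|}{1+\delta}+\delta^2,
\]
and hence $\|Q\tilde oW\|\le\delta(1+\delta)$. The operator $O=(1-Q)\tilde o/(1+\delta)$ has norm at most one, and
\[
(1+\delta)\,\|OW-WY\|\le\delta^2+\delta(1+\delta)+\delta=2\delta(1+\delta).
\]
Finally, \eqref{td} follows from $\E\|X_A\|_1=\sup_O\Tr XW^\dagger OW$, where $O$ runs over Hermitian boundary operators of norm at most one.
\end{proof}

The two parts match up to a bounded shift of the areas. Any observable that can be measured from $A$ in the weak sense of the first part is reconstructible with error $2\delta$ once each vertex has an extra edge to $A$ of dimension at least $12^n\delta^{-4}$. As a check, take one tensor and trivial $R$. A bulk projector of rank $r$, placed in $o_V$, has cost $r\,d_B/d_A$. It is therefore reconstructible for $r\ll d_A/d_B$, which is the alpha-bit threshold of Ref.~\cite{HP}.

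For an observer with no quantum system, a constant-factor formula for the trace distance after local random measurements was obtained in Ref.~\cite{LW}. Equation \eqref{td} allows the observer an arbitrary quantum system.

\section{Distinguishing black holes}\label{s:BH}

\subsection{The PSSY model}

At fixed Hamiltonian, the model of black hole evaporation in Ref.~\cite{PSSY} is a single Gaussian tensor (see also Ref.~\cite{KR}). The radiation is an edge of dimension $k$. The bulk leg carries a code space and the energy label $j$ of the black hole, which has normalized weights $w_j$. The bulk states are $\rho\otimes w$ and $\sigma\otimes w$, for arbitrary code states $\rho$ and $\sigma$. With $\nu_j=1/(kw_j)$, the bulk expressions in \eqref{rel} and \eqref{mult} become, respectively,
\begin{equation}\label{pssy}
\sum_jw_j\Tr\rho\,\big[\log(\rho+\nu_j)-\log(\sigma+\nu_j)\big],\qquad
\sum_jw_j\,D_\mu(\rho+\nu_j\,\|\,\sigma+\nu_j).
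\end{equation}
To the accuracy of those theorems, the regulated radiation sees the interior through white noise of strength $\nu_j$. The noise decreases as the black hole evaporates.

In the microcanonical ensemble, $\nu=e^S/k$. For orthogonal pure states and $\alpha=1/2$, the second expression is $(\sqrt{1+\nu}-\sqrt\nu)^2$. Well before the Page time this is $k/(4e^S)$, the Chernoff distance of Ref.~\cite{KNR}. For pure $\rho$ and maximally mixed $\sigma$ on a code of dimension $d$, the first expression is $\log(1+ke^{-S})-\log(1+ke^{-S}/d)$. This has the three regimes found in Ref.~\cite{KR}.

\subsection{Independent networks and random circuits}

Give each Gaussian tensor a bulk qubit, and take the states $\ket{0\cdots0}$ and $\ket{1\cdots1}$. The two boundary states then come from independent networks. Since $\sigma_\Gamma\rho=0$ for every nonempty $\Gamma$,
\begin{equation}
\Tr\rho(K_\sigma-K_\rho)=\log\sum_\Gamma e^{\Ar(\emptyset)-\Ar(\Gamma)}=\Ar(\emptyset)-\min_\Gamma\Ar(\Gamma)+O(n).
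\end{equation}
Ref.~\cite{KNR} found a divergence whenever the minimal cut is smaller than the boundary cut. With the regulator, the divergence becomes the difference of the two areas.

Next take a brickwork circuit of Haar gates on qudits of dimension $q$, acting on two product states that are orthogonal at every site. Let $A$ contain $\ell$ output sites, and let its minimal cut cross $\gamma$ edges. Now $\sigma_\Gamma\rho=0$ unless $\Gamma$ avoids the first layer. Among the regions that avoid it the least area is $\ell\log q$, because $A$ is joined to the first layer by $\ell$ edge-disjoint paths. Theorem \ref{t:JLMS} gives
\begin{equation}
\E D(\rho_A\|\sigma_A^\epsilon)=(\ell-\gamma)\log q+O\big(n\log(1/\epsilon)\big).
\end{equation}
For an interval in a long chain at depth $t$, $\gamma$ is approximately $\min(\ell,2t)$. At large $q$, the regulated relative entropy thus falls linearly until $t\simeq\ell/2$, the time anticipated in Ref.~\cite{KNR}.

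\subsection{Noncommuting surfaces}

The modular extremal surface formula \cite{DL,KR} predicts that the boundary relative entropy is one of the numbers
\begin{equation}
D_\Gamma:=\Ar(\Gamma)-\Tr\rho\log\sigma_\Gamma-\min_U\big[\Ar(U)+S(\rho_U)\big].
\end{equation}
The corrections of order $1/G_N$ in Ref.~\cite{KR} came from incompressible states. Tensor powers are compressible. If their marginals $\sigma_\Gamma$ also commute, the law of large numbers reduces $\Tr\rho K_\sigma$ to its smallest single-surface value at leading order.

For noncommuting operators, however, $X^{\otimes N}+Y^{\otimes N}$ also dominates the tensor power of their geometric mean, which can be a better match to $\rho$ than either term. This effect is known in composite hypothesis testing \cite{BBH,MSW}. We now show that it occurs between surfaces, and that it is not produced by the regulator.

Take one Gaussian tensor with $d_A=k^Nd_B$, where $k=10^6$ and $d_B$ is arbitrary. The bulk leg is $(\mathbb C^{2k})^{\otimes N}$ and $R=(\mathbb C^2)^{\otimes N}$. With $w=1/10$ and $0<q<1$, let
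\begin{equation}\label{ex}
\begin{gathered}
\ket\phi=\sqrt{1-q}\,\ket{00}+\sqrt q\,\ket{11},\qquad
\tau=w\,\ket\phi\bra\phi+\frac{1-w}{2k}\,1\otimes\phi_R,\\
\rho=\ket{11}\bra{11}^{\otimes N},\qquad\sigma=\tau^{\otimes N}.
\end{gathered}
\end{equation}
Both entanglement wedges contain the vertex. For $\sigma$ this follows from
\[
S(\tau)-S(\phi_R)\le h(w)+(1-w)\log2k<13.4<\log k.
\]

\begin{theorem}\label{t:ex}
Fix a sufficiently small $q>0$. For the states \eqref{ex}, both surfaces give $D_\Gamma\ge N\log(k/q)$. The normalized, unregulated boundary states satisfy
\[
D(\hat\rho_A\|\hat\sigma_A)\le N\log(0.8\,k/q)
\]
with probability tending to one as $N\to\infty$.
\end{theorem}

\begin{proof}
Let $y=(1-w)/k$ and $\ket\Omega=(\ket{00}+\ket{11})/\sqrt2$. Then $\tau=\phi_R^{1/2}M\phi_R^{1/2}$ with $M=2w\ket\Omega\bra\Omega+y/2$. The vector $\ket{11}$ has weight $1/2$ in each of the two eigenspaces of $M$, whose eigenvalues are $m_-=y/2$ and $m_+=2w+y/2$.

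The empty region gives $D_\emptyset=N\log(k/q)$. On the span of $\ket{00}$ and $\ket{11}$, the matrix $\tau$ has trace $(m_++m_-)/2$ and determinant $q(1-q)m_+m_-$. The eigenvector of its smaller eigenvalue has squared overlap $1-O(q)$ with $\ket{11}$. Therefore, as $q\to0$,
\[
\frac{D_V}{N}=\log\frac{m_+^{-1}+m_-^{-1}}{2q}+o(1)\ge\log\frac{k}{(1-w)q}+o(1).
\]
This proves the first claim.

For the second, the second term of $\tau$ gives
\[
\sigma_A\ge(1-w)^N\frac{GG^\dagger}{2^Nd_A^2}\otimes\phi_R^{\otimes N},
\]
where $G$ is a $d_A\times2^Nd_A$ standard complex Gaussian matrix. A real $m\times m'$ standard Gaussian matrix with $m\le m'$ has least singular value at least $\sqrt{m'}-\sqrt m-t$, with probability at least $1-e^{-t^2/2}$ \cite{DS}. Applying this to the stacked real and imaginary parts of $\sqrt2\,G$ shows that $GG^\dagger\ge2^{N-1}d_A$ with probability tending to one. On that event,
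\[
H:=\sigma_A+(1-w)^N\,\E\sigma_A\le3\sigma_A .
\]

By \eqref{minus} and the scalar inequality $(a+b)^{-1}\le(ab)^{-1/2}$,
\[
\E\Tr\rho_AH^{-1}\le\frac{d_B}{q^N}\Tr\rho\,(M^{\otimes N}+y^N)^{-1}
\le d_B\Big[\frac{\sqrt2+\sqrt{y/m_+}}{2yq}\Big]^N\le d_B\Big[\frac{0.79\,k}{q}\Big]^N .
\]
Wick's theorem gives $\E\Tr\rho_A^2=d_A^{-1}+d_B^{-1}\le2/d_B$. It also shows that $\Tr\rho_A$ and $\Tr\sigma_A$ have variance at most $1/(d_Ad_B)$, so both tend to one in probability. Finally, concavity of the logarithm gives
\[
D(\hat\rho_A\|\hat\sigma_A)\le\log\Tr\hat\rho_A^2+\log\Tr\hat\rho_A\hat\sigma_A^{-1}.
\]
By Markov's inequality, the right side is at most $N\log(0.79\,k/q)+O(\log N)$ with probability tending to one.
\end{proof}

The area difference is $N\log k$, so $N$ plays the role of $1/G_N$ and the discrepancy is of leading order.

\section{Discussion}

In a random tensor network, distinguishability has a bulk description even when no entanglement wedge exists. Large values are governed by the operator sum \eqref{K}, and smaller ones by the cost \eqref{P}. Several questions remain.

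We have not found the unregulated relative entropy of every pair of states. For general pairs we have only lower bounds. Our upper bounds cover the case $\rho\le\lambda\sigma$ and averages over decompositions of $\sigma$. A complete answer would have to decide when the support of one random network contains that of another. We have also not treated the sandwiched R\'enyi relative entropies, or the decay rate of a fidelity that is exponentially close to zero.

Our errors grow with the number of tensors. Disjoint copies show that this cannot be avoided in \eqref{proj}. On a fixed geometry with a clear minimal cut, one may hope for errors that count only the tensors near competing surfaces.

The theorems concern tensor networks and models that reduce to them. Their input is modest, however, since Lemma \ref{l:pm} uses two replicas and Lemma \ref{l:dict} uses three, with no analytic continuation in the replica number. It would be interesting to learn whether the corresponding gravitational amplitudes obey the same inequalities in higher dimensions.

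\appendix

\section{Restoring the edges}\label{a:edges}

Absorb the half-edges at each vertex into its bulk leg, and those in $A$ into $R$. Primes refer to the resulting network without edges. With the isometry $I\psi=\psi\otimes\Phi$, we have $\sigma'=\Tr_BI\sigma I^\dagger$ and $W=(W'\otimes1_B)I$. The boundary states are unchanged.

Let $\Pi_\Gamma$ project onto the Bell states of the edges with both ends in $\Gamma\cup A$. The marginal of $\Phi$ on the half-edges of $\Gamma\cup A$ is $e^{-\Ar(\Gamma)}\Pi_\Gamma$, so
\[
\sigma'_\Gamma=\sigma_\Gamma\otimes e^{-\Ar(\Gamma)}\Pi_\Gamma,\qquad\sigma'_\Gamma I=I\,e^{-\Ar(\Gamma)}\sigma_\Gamma .
\]
The second identity extends to weighted sums over $\Gamma$ and to their inverses. Compressing the inequalities of Lemma \ref{l:pm} by $I$ therefore gives their general form.

For Lemma \ref{l:dict}, let $o'$ be the family of $O$ in the network without edges, and define $o_\Gamma=I^\dagger o'_\Gamma I$. Equation \eqref{lin} is immediate. Since $I^\dagger|X|^2I\ge|I^\dagger XI|^2$, we have $\Tr\sigma'|o'^{\,U}|^2\ge\Tr\sigma|o^U|^2$. Since also $\Pi_U\ge\Pi_\Gamma$ for $U\subseteq\Gamma$,
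\begin{align*}
\Tr\big[\sigma'\Tr_{\Gamma\setminus U}|o'_\Gamma|^2\big]
&\ge e^{-\Ar(U)}\Tr_{\Gamma R'}\big[(\sigma_U\otimes\Pi_\Gamma)\,|o'_\Gamma|^2\big]\\
&=e^{\Ar(\Gamma)-\Ar(U)}\Tr_{\Gamma R}\big[\sigma_U\,I^\dagger|o'_\Gamma|^2I\big]
\ge e^{\Ar(\Gamma)-\Ar(U)}\Tr\big[\sigma\Tr_{\Gamma\setminus U}|o_\Gamma|^2\big].
\end{align*}
This proves \eqref{low}. Given a bulk family $o$, define $\tilde o$ from $o'_\Gamma=o_\Gamma\otimes\Pi_\Gamma$. Every inequality in this paragraph is then an equality, which proves \eqref{up}.

\section{Removing the regulator}\label{a:reg}

We prove the upper bound in \eqref{unreg}. Let $c=p_V=(1-\epsilon)^n$, so that $1-c\le x$ and $\log(1/c)\le2x$. In \eqref{bulk}, bound $J_u(o^U)$ by $\chi_u(\rho-\sigma\,|\,\rho,\sigma)$ for every $U\ne V$. This gives
\begin{equation}\label{drop}
\mathcal D_\mu^{\epsilon,\theta}\le\mathcal D_\mu^{0,\theta}+x\,D_\mu(\rho\|\sigma).
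\end{equation}
On the boundary, write $\rho_A^\epsilon=c\rho_A+\rho_*$ and $\sigma_A^\epsilon=c\sigma_A+\sigma_*$. The remainders are positive and have mean trace $1-c$.

\paragraph{Petz R\'enyi relative entropy}
For positive $X,Y$ and $0<\alpha<1$, one has $\|X^\alpha-Y^\alpha\|_{1/\alpha}\le\|X-Y\|_1^\alpha$ \cite{Ando}. H\"older's inequality, for the trace and then for the average, gives
\[
\E\Tr(\rho_A^\epsilon)^\alpha(\sigma_A^\epsilon)^{1-\alpha}\le c\,\E\Tr\rho_A^\alpha\sigma_A^{1-\alpha}+x^\alpha+x^{1-\alpha}.
\]
The regulator thus lowers $\E D_\mu$ by at most $x^\alpha+x^{1-\alpha}$. Now use \eqref{sharp}, \eqref{drop} and $D_\mu(\rho\|\sigma)\le1$.

\paragraph{Relative entropy}
If $\rho\le\lambda\sigma$, then $\rho_A\le\lambda\sigma_A$, and both $D(\rho\|\sigma)$ and $\E D(\rho_A\|\sigma_A)$ are at most $\log\lambda$. The operator $\log\sigma_A^\epsilon-\log(c\sigma_A)$, compressed to the support of $\sigma_A$, is positive. Hence
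\[
\E D(\rho_A\|\sigma_A)-\E D(\rho_A\|\sigma_A^\epsilon)\le\lambda\,\E\Tr\sigma_A\big[\log\sigma_A^\epsilon-\log(c\sigma_A)\big]\le\lambda\log(1/c)\le2\lambda x .
\]
Monotonicity of the logarithm gives $\Tr\rho_A^\epsilon\log\rho_A^\epsilon\ge\Tr c\rho_A\log(c\rho_A)+\Tr\rho_*\log\rho_*$. Together with positivity of $D(\rho_*/(1-c)\,\|\,\sigma_A^\epsilon)$, this yields
\[
\E D(\rho_A^\epsilon\|\sigma_A^\epsilon)\ge c\,\E D(\rho_A\|\sigma_A^\epsilon)-h(x).
\]
The regulator therefore lowers the mean relative entropy by at most $h(x)+2\lambda x+x\log\lambda$. Equation \eqref{drop} adds another $x\log\lambda$. Since $2\log\lambda\le\lambda$, the total is at most $h(x)+3\lambda x$.

\end{document}
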